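\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}[1]{\mathbb{R}^{#1}}
\newcommand{\SO}[1]{\mathsf{SO(#1)}}
\newcommand{\tr}[1]{\mathrm{tr}\left[#1\right]}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{\LARGE \bf
LMI Conditions for Almost Global Attitude Regulation on $\SO{3}$:\\ An Elementary Proof
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Khan, Aslam, Haydar, and Riaz for cascaded attitude control based on nonlinear dynamic inversion (NDI). The theorem states that, for exact inversion and a constant desired attitude, two strict linear matrix inequalities (LMIs) imply almost global asymptotic stability, whatever the order of the compensators. The proof uses one differential inequality twice. Applied to a solution, it yields a Lyapunov function. Applied to the difference of two solutions, it shows that the undesired equilibria attract a set of measure zero. No instability theorem, eigenvalue analysis, or invariant manifold theory is needed. In addition, the LMIs are shown to force a sign condition that the original proof uses tacitly. Lastly, the same argument covers the LMI condition for the attitude loop alone.
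\end{abstract}

\section{Introduction}\label{sec:Intro}

The attitude of a rigid body evolves on the Special Orthogonal Group $\SO{3}$, where no continuous time-invariant feedback can achieve global asymptotic stability \cite{Bhat2000}. Smooth geometric controllers are therefore designed to make the desired attitude almost globally asymptotically stable (AGAS) \cite{Chaturvedi2011}. A proof of this property has two tasks. It must show that every solution approaches the set of equilibria, and that almost no solution approaches the undesired ones.

For the first task, Lyapunov functions with a cross term between the attitude and rate errors are well established, for instance in geometric PID control \cite{Goodarzi2013}. In \cite{Zlotnik2018}, strictly positive real filters of arbitrary order are placed in observers on Lie groups, and local asymptotic stability is obtained. In \cite{Khan2024}, Khan, Aslam, Haydar, and Riaz use nonlinear dynamic inversion (NDI) with linear compensators of arbitrary order in an attitude loop and a rate loop. Their main result \cite[Theorem~2]{Khan2024} is that two linear matrix inequalities (LMIs) make the cascade AGAS when the desired attitude is constant.

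The proof in \cite{Khan2024}, the only one known to us, differentiates a Lyapunov function block by block. It then appeals to Chetaev's theorem for the instability of the undesired equilibria, with the details referred to earlier work. Two points in it need further argument. First, a term is discarded that has the required sign when a certain LMI variable $p_{12}$ is nonnegative, and this is not assumed. Second, an unstable equilibrium can attract a set of positive measure, as $x=1$ does for $\dot x=-x(x-1)^2$. The usual way to settle the second point is to linearize at each undesired equilibrium, exhibit an eigenvalue with positive real part, and invoke the center-stable manifold theorem; see \cite{Monzon2006}, and \cite{Geyer2026,Afshari2026} for recent attitude control results. When the equilibria form a continuum, as they do here, a covering argument is needed as well \cite{Lee2017}.

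The contribution of this paper is a complete proof of the theorem, under its original hypotheses, that avoids all of this machinery. The LMIs are read as the Lyapunov inequality of a linear system, so they apply to differences of solutions as well as to solutions. This one observation handles both tasks, and the only theorems quoted beyond basic calculus and ODE theory are those of Lyapunov--LaSalle and Fubini. The Lyapunov computation reduces to two lines, and the sign of $p_{12}$ follows from one matrix block. The measure-zero step is longer than the few sentences it replaces, because it is proved in full.

The Lyapunov function used below is that of \cite{Khan2024}, written in a different form. The comparison of two solutions is a cone argument of the kind that underlies the Hadamard--Perron theorem \cite[Section~6.2]{Katok1995}. Indefinite quadratic forms are applied to differences of solutions by Smith \cite{Smith1980}, and in differential form by Forni and Sepulchre \cite{Forni2017}. Jin et al.\ \cite{Jin2017} bound the volume of the set trapped near a saddle by comparing two points that differ in an escape direction. What is added here is an explicit form, built from the LMI solution, that works along the whole continuum of undesired equilibria at once.

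Section~\ref{sec:Prelim} fixes the notation and collects the kinematic identities. The stability results are proved in Section~\ref{sec:Main}. Section~\ref{sec:Example} works out an example, and Section~\ref{sec:Conc} closes the paper.

\section{Preliminaries}\label{sec:Prelim}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $(u,v)$ denotes stacked column vectors. The skew-symmetric matrix $w^\times$ is defined by $w^\times v=w\times v$, and $(\cdot)^\vee$ is the inverse of $(\cdot)^\times$. For $A\in\R{3\times3}$ and $w\in\R{3}$, comparing entries gives
\begin{equation}\label{eq:Hat}
\begin{split}
\tr{Aw^\times}&=-w^\top(A-A^\top)^\vee,\\
Aw^\times+w^\times A^\top&=\big[(\tr{A}I-A^\top)w\big]^\times .
\end{split}
\end{equation}

A rigid body with attitude $R_b\in\SO{3}$, body rate $\omega_b$, inertia $J$, control torque $\tau$, and known additional torque $-f$ obeys
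\begin{equation}\label{eq:Body}
\dot R_b=R_b\omega_b^\times,\qquad
J\dot\omega_b=\tau-\omega_b\times J\omega_b-f .
\end{equation}
For a desired attitude with $\dot R_d=R_d\omega_d^\times$, define the errors
\begin{align*}
R&\triangleq R_d^\top R_b, & \omega&\triangleq\omega_b-R^\top\omega_d,\\
e&\triangleq\tfrac12(R-R^\top)^\vee, & \Psi&\triangleq\tfrac12\tr{I-R}.
\end{align*}
The first three are called $R_e$, $\omega_e$, and $e_R$ in \cite{Khan2024}. Then $\dot R=R\omega^\times$, and \eqref{eq:Hat} gives
\begin{equation}\label{eq:Kin}
\dot\Psi=e^\top\omega,\quad \dot e=\cE\omega,\quad
\cE\triangleq\tfrac12\big(\tr{R}I-R^\top\big).
\end{equation}

Every rotation has the form $R=\exp(\theta n^\times)$ with $\|n\|=1$ and $\theta\in[0,\pi]$, and by Rodrigues' formula
\[
R=\cos\theta\,I+\sin\theta\,n^\times+(1-\cos\theta)\,nn^\top .
\]
Hence $e=\sin\theta\,n$, $\Psi=1-\cos\theta$, and
\begin{equation}\label{eq:Axis}
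Re=e,\qquad \cE^\top=\cos\theta\,I+\tfrac12(I-R).
\end{equation}
Since $w^\top Rw\ge\cos\theta\,\|w\|^2$, it follows that for all $w\in\R{3}$
\begin{equation}\label{eq:Slope}
w^\top\cE w\le\tfrac12(1+\cos\theta)\|w\|^2\le\|w\|^2 .
\end{equation}

An equilibrium in $\SO{3}\times\R{m}$ is \emph{AGAS} if it is asymptotically stable and the complement of its region of attraction has measure zero. That region is then also open and dense. We use the Lyapunov--LaSalle theorem in the following form \cite[Theorems~4.1 and~4.4]{Khalil2002}. Let a smooth $\cV\ge0$ vanish exactly at an equilibrium of a smooth autonomous system, have compact sublevel sets, and satisfy $\dot\cV\le0$. Then the equilibrium is stable and every solution approaches the set $\{\dot\cV=0\}$.

\section{Stability of Geometric NDI Control}\label{sec:Main}

Both closed loops of \cite{Khan2024} consist of the attitude kinematics in feedback with a linear system. This interconnection is treated first, and the two theorems follow by identifying its matrices.

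\subsection{Attitude Kinematics with Linear Feedback}

For a constant matrix $\cA$, consider on $\SO{3}\times\R{m}$ the system
\begin{equation}\label{eq:Loop}
\dot R=R\omega^\times,\qquad
\begin{bmatrix}\omega\\ \dot y\end{bmatrix}=\cA z,\qquad
z\triangleq\begin{bmatrix}e\\ y\end{bmatrix}.
\end{equation}
Because $e$ is bounded, solutions exist for all $t\in\mathbb{R}$, and the flow maps $\varphi_t$ are diffeomorphisms.

\begin{lemma}\label{lem:Loop}
Let $\cP\succ0$ be symmetric, with upper left $3\times3$ block $I$, and let $\cP\cA+\cA^\top\cP\prec0$. Suppose that, for some $k\ge0$ and all $z$, the first three entries of $\cP z$ are $e+k\omega$. Then the equilibrium $(I,0)$ of \eqref{eq:Loop} is AGAS.
\end{lemma}

\begin{proof}
Choose $c>0$ with $\cP\cA+\cA^\top\cP\preceq-cI$. Since $\dot z=\cA z+(\dot e-\omega,0)$,
\begin{equation}\label{eq:Key}
\frac{d}{dt}\,z^\top\cP z\le-c\|z\|^2+2(e+k\omega)^\top(\dot e-\omega).
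\end{equation}
Only the linear equation in \eqref{eq:Loop} has been used, so \eqref{eq:Key} also holds for the difference of two solutions.

\emph{Step 1: One solution.} By \eqref{eq:Kin}--\eqref{eq:Slope}, we have $e^\top(\dot e-\omega)=-\Psi\dot\Psi$ and $\omega^\top(\dot e-\omega)\le0$. Hence
\begin{equation}\label{eq:V}
\cV\triangleq z^\top\cP z+\Psi^2
\quad\text{satisfies}\quad
\dot\cV\le-c\|z\|^2 .
\end{equation}
By the Lyapunov--LaSalle theorem, $(I,0)$ is stable and $z\to0$. By continuity, each solution then tends either to $(I,0)$ or to the set $\{\theta=\pi,\ y=0\}$. In particular, $(I,0)$ is asymptotically stable.

For $0<r<1/8$, let $K$ be the closed set of initial states whose solutions satisfy
\[
\theta(t)\ge\pi-r,\quad \|y(t)\|\le r\qquad\text{for all }t\ge0 .
\]
Every state not attracted to $(I,0)$ lies in $\bigcup_{j\in\mathbb{N}}\varphi_{-j}(K)$. It therefore suffices to show that $K$ has measure zero for one value of $r$.

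\emph{Step 2: Two solutions.} Take two solutions starting in $K$, indexed by $1$ and $2$, and let $\delta$ denote the first minus the second. Put $a=\|\delta z\|$, $b=\|\delta R\|$, and
\begin{equation}\label{eq:U}
\cU\triangleq\delta z^\top\cP\,\delta z-2\|\delta e\|^2+rb^2\ \ge\ rb^2-2a^2 .
\end{equation}
Inequality \eqref{eq:Key} gives
\begin{equation}\label{eq:Udot}
\begin{split}
\dot\cU\le-ca^2&-2\,\delta e^\top(\delta\dot e+\delta\omega)\\
&+2k\,\delta\omega^\top(\delta\dot e-\delta\omega)+r\,\frac{d}{dt}b^2 .
\end{split}
\end{equation}
In what follows, the constants in $O(\cdot)$ depend only on $\cA$ and $k$. Along both solutions, $e$, $\omega$, and $1+\cos\theta$ are $O(r)$. Also $\delta\omega=O(a)$, $\delta\cE=O(b)$, and $\|\delta e\|\le\min(a,b)$. Thus
\begin{align*}
\delta\dot e-\cE_1\delta\omega&=\delta\cE\,\omega_2=O(rb),\\
(\cE_1+I)^\top\delta e&=(1+\cos\theta_1)\,\delta e+\tfrac12\,\delta R\,e_2=O(rb),\\
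\frac{d}{dt}b^2&=2\,\tr{\delta R^\top R_2\,\delta\omega^\times}=O(ab).
\end{align*}
The second line follows from \eqref{eq:Axis}. The third follows from $\delta\dot R=\delta R\,\omega_1^\times+R_2\,\delta\omega^\times$ and the skew-symmetry of $\omega_1^\times$. Substituting these in \eqref{eq:Udot}, and using $k\ge0$ and \eqref{eq:Slope}, yields
\[
\dot\cU\le-ca^2+Crab,
\]
where $C>0$ depends only on $\cA$ and $k$.

Fix $r$ so small that $C\sqrt{2r}\le c/2$. Whenever $\cU<0$, \eqref{eq:U} gives $rb\le\sqrt{2r}\,a$, and so
\[
\dot\cU\le-\tfrac{c}{2}a^2\le\tfrac{c}{4}\,\cU .
\]
Thus $\cU(0)<0$ would force $\cU(t)\to-\infty$. Both solutions are bounded, so $\cU(0)\ge0$.

\emph{Step 3: Measure of $K$.} Let two points of $K$ have the same $y$ and the same axis $n$. For this pair $\delta z^\top\cP\,\delta z=\|\delta e\|^2$. Moreover, $\|\delta e\|=|\sin\theta_1-\sin\theta_2|\ge\frac12|\delta\theta|$, and $b\le\sqrt2\,|\delta\theta|$ because $\|n^\times\|=\sqrt2$. Therefore
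\[
0\le\cU(0)=rb^2-\|\delta e\|^2\le\big(2r-\tfrac14\big)|\delta\theta|^2,
\]
which forces $\delta\theta=0$. So for each $(n,y)$, at most one angle $\theta$ gives a point of $K$. By Fubini's theorem in the coordinates $(\theta,n,y)$, the set $K$ has measure zero.
\end{proof}

\begin{remark}
Since $2\Psi=\|e\|^2+\Psi^2$, the function $\cV$ is, up to scaling, the Lyapunov function used for the cascade in \cite{Khan2024}. Near $\theta=\pi$ one has $\Psi^2=4-2\|e\|^2+O(\|e\|^4)$. This explains the choice of $\cU$: it is the quadratic part of $\cV-4$, evaluated on a difference, plus a small term that accounts for the drift of the axis.
\end{remark}

\subsection{Stability of the Attitude Loop}

The attitude controller of \cite{Khan2024} commands the rate $\omega_{ref}$ given by
\begin{equation}\label{eq:Att}
\begin{split}
\dot x_R&=A_Rx_R+B_Re,\\
\omega_{ref}&=R^\top\omega_d+C_Rx_R+D_Re .
\end{split}
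\end{equation}
The following is the stability statement of \cite[Theorem~1]{Khan2024}. The LMI is read as negativity of a quadratic form, so $D_R$ need not be symmetric. The symbol $\star$ denotes a block determined by symmetry.

\begin{theorem}[Attitude Loop]\label{th:Att}
Let $\omega_b=\omega_{ref}$, and suppose that some symmetric $P\succ0$ satisfies
\[
\cQ\triangleq\begin{bmatrix}
D_R&\star\\ PB_R+\frac12C_R^\top&A_R^\top P+PA_R
\end{bmatrix}\prec0 .
\]
Then $(R,x_R)=(I,0)$ is AGAS.
\end{theorem}

\begin{proof}
The error dynamics have the form \eqref{eq:Loop} with $y=x_R$. The matrices
\[
\cA=\begin{bmatrix}D_R&C_R\\ B_R&A_R\end{bmatrix},\qquad
\cP=\begin{bmatrix}I&0\\ 0&2P\end{bmatrix}
\]
satisfy $z^\top\cP\cA z=z^\top\cQ z$, so Lemma~\ref{lem:Loop} applies with $k=0$.
\end{proof}

\begin{remark}
The other two statements of \cite[Theorem~1]{Khan2024} concern the small-angle model in the Euler angles $\Phi$, where $e=\Phi-\Phi_d$, $\omega_b=\dot\Phi$, and $R^\top\omega_d=\dot\Phi_d$. Put $\Gamma(s)=C_R(sI-A_R)^{-1}B_R+D_R$ and take zero initial conditions. Then \eqref{eq:Att} reads $s\Phi=s\Phi_d+\Gamma(\Phi-\Phi_d)$, so $\Phi=\Phi_d$. Dropping the feed-forward term $s\Phi_d$ gives $\Phi=-(sI-\Gamma)^{-1}\Gamma\Phi_d$.
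\end{remark}

\subsection{Stability of the Cascaded Architecture}

In the cascade, $\omega_{ref}$ drives the NDI rate controller
\begin{equation}\label{eq:Rate}
\begin{split}
\dot x_\omega&=A_\omega x_\omega+B_\omega\omega_b+B_{\omega_{ref}}\omega_{ref},\\
\tau&=\omega_b\times J\omega_b+f\\
&\quad+J\big[C_\omega x_\omega+D_\omega\omega_b+D_{\omega_{ref}}\omega_{ref}\big].
\end{split}
\end{equation}
Let $\omega_d\equiv0$, so that $\omega=\omega_b$, and put $x_K=(x_R,x_\omega)$. Then \eqref{eq:Body}, \eqref{eq:Att}, and \eqref{eq:Rate} take the form \eqref{eq:Loop} with $y=(\omega,x_K)$ and
\begin{equation}\label{eq:A}
\cA=\begin{bmatrix}0&I&0\\ A_{21}&A_{22}&A_{23}\\ A_{31}&A_{32}&A_{33}\end{bmatrix},
\end{equation}
where
\begin{align*}
A_{21}&=D_{\omega_{ref}}D_R, &
A_{31}&=\begin{bmatrix}B_R\\ B_{\omega_{ref}}D_R\end{bmatrix},\\
A_{22}&=D_\omega, &
A_{32}&=\begin{bmatrix}0\\ B_\omega\end{bmatrix},\\
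A_{23}&=\begin{bmatrix}D_{\omega_{ref}}C_R&C_\omega\end{bmatrix}, &
A_{33}&=\begin{bmatrix}A_R&0\\ B_{\omega_{ref}}C_R&A_\omega\end{bmatrix}.
\end{align*}
The main result of \cite{Khan2024} can now be stated and proved.

\begin{theorem}[Cascade]\label{th:Cascade}
Let $\omega_d\equiv0$. Suppose that scalars $p_{11},p_{12}$, symmetric matrices $P_{22},P_{33}$, and a matrix $P_{23}$ satisfy
\begin{subequations}\label{eq:LMI}
\begin{align}
\cP&\triangleq\begin{bmatrix}p_{11}I&p_{12}I&0\\ \star&P_{22}&P_{23}\\ \star&\star&P_{33}\end{bmatrix}\succ0,\\
\cM&\triangleq\begin{bmatrix}M_{11}&M_{12}&M_{13}\\ \star&M_{22}&M_{23}\\ \star&\star&M_{33}\end{bmatrix}\prec0,
\end{align}
\end{subequations}
where
\begin{align*}
M_{11}&=p_{12}(A_{21}+A_{21}^\top),\\
M_{12}&=p_{11}I+p_{12}A_{22}+A_{21}^\top P_{22}+A_{31}^\top P_{23}^\top,\\
M_{13}&=p_{12}A_{23}+A_{21}^\top P_{23}+A_{31}^\top P_{33},\\
M_{22}&=2p_{12}I+P_{22}A_{22}+A_{22}^\top P_{22}\\
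&\quad+P_{23}A_{32}+A_{32}^\top P_{23}^\top,\\
M_{23}&=P_{22}A_{23}+P_{23}A_{33}+A_{22}^\top P_{23}+A_{32}^\top P_{33},\\
M_{33}&=P_{23}^\top A_{23}+A_{23}^\top P_{23}+P_{33}A_{33}+A_{33}^\top P_{33}.
\end{align*}
Then the equilibrium $(R,\omega,x_K)=(I,0,0)$ of the closed loop \eqref{eq:Body}, \eqref{eq:Att}, \eqref{eq:Rate} is AGAS.
\end{theorem}

\begin{proof}
The listed blocks are those of $\cP\cA+\cA^\top\cP$. Scale $\cP$ so that $p_{11}=1$. The first three entries of $\cP z$ are then $e+p_{12}\omega$, so Lemma~\ref{lem:Loop} applies once $p_{12}\ge0$ is known.

Let $X=\cP^{-1}\succ0$, partitioned like $\cP$. The $(1,2)$ block of $\cP X=I$ gives $X_{12}=-p_{12}X_{22}$. Hence the $(1,1)$ block of the negative definite matrix $X\cM X=\cA X+X\cA^\top$ is
\[
X_{21}+X_{12}=-2p_{12}X_{22}.
\]
Since $X_{22}\succ0$, it follows that $p_{12}>0$.
\end{proof}

\begin{remark}
The proof uses neither time scale separation nor stability of the individual loops, and the blocks $A_{ij}$ may be arbitrary. It also gives the tracking extension noted in \cite[Remark~3]{Khan2024}. Let $\omega_d$ be continuously differentiable, let $B_{\omega_{ref}}=-B_\omega$ and $D_{\omega_{ref}}=-D_\omega$, and add $J\frac{d}{dt}(R^\top\omega_d)$ to $\tau$. The rate compensator then sees only $\omega_b-\omega_{ref}=\omega-C_Rx_R-D_Re$, and the errors again obey \eqref{eq:Loop} with \eqref{eq:A}.
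\end{remark}

\section{Proportional Control: An Example}\label{sec:Example}

For scalar proportional gains $k_R,k_\omega>0$, the LMIs can be solved by hand. Take $\omega_d\equiv0$, no compensator states, $D_R=-k_RI$, and $D_{\omega_{ref}}=-D_\omega=k_\omega I$. The closed loop is $\dot R=R\omega^\times$, $\dot\omega=-k_\omega k_Re-k_\omega\omega$. Choose
\[
p_{11}=k_\omega k_R+\tfrac12k_\omega^2,\qquad p_{12}=\tfrac12k_\omega,\qquad P_{22}=I .
\]
Then $p_{11}>p_{12}^2$, so $\cP\succ0$, and $\cM=-\mathrm{diag}(k_\omega^2k_RI,\;k_\omega I)\prec0$. Theorem~\ref{th:Cascade} thus recovers the familiar almost global stability of geometric PD control (cf.\ \cite{Chaturvedi2011}) for every pair of positive gains, with no linearization at the rotations by $\pi$.

\section{Conclusion}\label{sec:Conc}

An elementary proof has been given that the LMIs of \cite{Khan2024} make the cascaded NDI controller almost globally stabilizing, for exact inversion and a constant desired attitude. The LMIs supply a single inequality, which is valid for solutions and for their differences. The first use gives convergence to the set of equilibria. The second shows that, for each axis and each value of the remaining states, at most one initial angle stays trapped near the rotations by $\pi$. The sign of the cross term follows from the LMIs, so no constraint has to be added when they are checked numerically.

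\end{document}
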